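# The Existence of Nontrivial Δ-Approximations of Conjunctive Queries Is Undecidable for Generalized Hypertreewidth at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query (CQ) can be approximated by a CQ of bounded generalized hypertreewidth whose error, measured by the symmetric difference of query results, is minimal. Such Δ-approximations always exist. However, the only one may be the trivial query, which asks for an element that forms a loop in every relation. This article asks when a CQ has any other Δ-approximation.

For every width $k\ge 2$ the question is shown to be undecidable, already for Boolean CQs over a fixed schema that depends only on $k$ and is shared by the approximations. The same holds for the existence of Δ-approximations that are neither under- nor overapproximations, which was left open by Barceló, Romero, and Zeume. It also holds for the problem of whether a database satisfies some Δ-approximation of a query, even for one fixed query or one fixed database. For $k=1$ all three problems are EXPTIME-hard over a fixed schema, and the first and the third are EXPTIME-complete over it.

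## 1 Introduction

Evaluating a conjunctive query (CQ) is NP-complete [8], but it takes polynomial time for the class $\mathsf{GHW}(k)$ of CQs of generalized hypertreewidth at most $k$ [9,11]. This suggests replacing a hard CQ $q$, once and for all databases, by a query in $\mathsf{GHW}(k)$ that errs as little as possible.

Barceló, Libkin, and Romero [2] made this precise in three ways. *Underapproximations* are the best replacements that return no wrong answers, and *overapproximations* are the best ones that miss no answers. *Δ-approximations* are the best ones when both kinds of error are allowed. Barceló, Romero, and Zeume [4] showed that the third notion includes the other two. They also showed that there are *incomparable* Δ-approximations, which neither contain $q$ nor are contained in it.

Every CQ has an underapproximation [3], and hence a Δ-approximation. This guarantee can be empty. The *trivial* query
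$$q_{\rm triv}\;=\;\exists x\ \textstyle\bigwedge_{R}R(x,\dots,x),$$
where $R$ ranges over the schema, is contained in every Boolean CQ, and sometimes it is the only underapproximation. For underapproximations the phenomenon is well understood. For instance, a Boolean CQ over graphs has a nontrivial underapproximation of treewidth $k$ iff it is $(k+1)$-colorable [3]. Allowing errors in both directions can help, as Example 1 below shows. It is therefore natural to ask when a CQ has a nontrivial Δ-approximation. To our knowledge, this has not been considered before.

We study this question together with two problems from [4]:

- *Nontriviality:* Does $q$ have a $\mathsf{GHW}(k)$-Δ-approximation that is not equivalent to $q_{\rm triv}$?
- *Incomparable existence:* Does $q$ have an incomparable $\mathsf{GHW}(k)$-Δ-approximation?
- *Evaluation:* Does a database $\mathcal D$ satisfy some $\mathsf{GHW}(k)$-Δ-approximation of $q$?

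For incomparable existence with $k=1$, a 2EXPTIME upper bound is stated in [4], and an EXPTIME bound for fixed arity. The case $k>1$ is left open there. For evaluation, [4] gives a fixed-parameter tractable algorithm that evaluates one selected incomparable $\mathsf{GHW}(1)$-Δ-approximation.

**Contributions.** We work with Boolean CQs, and approximations use the schema of the query. All lower bounds hold over a schema $\sigma_k$ of arity $4k+14$ that depends only on $k$.

1. *Existence.* For every $k\ge2$, nontriviality and incomparable existence are undecidable. In fact, they are complete for the recursively enumerable (r.e.) sets. Thus no computable function bounds the size of a smallest nontrivial Δ-approximation.

2. *Evaluation.* For every $k\ge 2$, evaluation is r.e.-complete for a fixed database, and also for a fixed query. So there is a single CQ whose Δ-approximations together define an undecidable property of databases. By contrast, evaluation is fixed-parameter tractable for underapproximations [3] and polynomial for overapproximations [4].

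3. *Exactness of the existential cover game.* The existential $k$-cover game evaluates $q$ correctly on all databases iff the core of $q$ is in $\mathsf{GHW}(k)$ [9,12]. For $k\ge2$, we show that it is undecidable whether the game does so on all databases of generalized hypertreewidth at most $k$.

4. *The acyclic case.* For $k=1$, nontriviality and evaluation are EXPTIME-complete, and incomparable existence is EXPTIME-hard.

| | $k=1$ | $k\ge2$ |
|---|---|---|
| Nontriviality | EXPTIME-complete\* | r.e.-complete\* |
| Incomparable existence | EXPTIME-hard\*; upper bound in [4] | r.e.-complete\* |
| Evaluation | EXPTIME-complete\* | r.e.-complete\* |

*Table 1. Complexity for Boolean CQs over $\sigma_k$. Starred entries are proved here.*

Two obstacles have to be overcome. First, we control only the query $q$. The approximation is an arbitrary finite structure of small width, and the conditions that $q$ imposes on it cannot say that an element is unique. We obtain uniqueness from the width bound itself, by an argument about graph minors.

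Second, the moves of a machine must be enforced through the cover game, without giving Spoiler any further power. For this we use a one-way gadget. Such gadgets, and the use of a neutral answer for Duplicator, appear in the lower bounds for existential pebble games of Kolaitis and Panttaja [13] and Berkholz [5], where the reduction builds both structures. Our gadget is made from Tseitin's parity constraints [14]. Duplicator defends it by moving a parity defect, as in [1,6].

**Organization.** Section 2 fixes the terminology. Section 3 collects basic facts on Δ-approximations and states the main theorems. Section 4 finds stacks inside graphs of bounded treewidth, and Section 5 operates them through the cover game. Section 6 proves the main theorems, and Section 7 has final remarks. One technical proof is given in the appendix.

## 2 Preliminaries

**Databases and queries.** A *schema* is a finite set of relation symbols, and a *database* is a finite set of facts over it. All CQs are Boolean, and we identify a CQ with its canonical database. We write $q\to\mathcal D$ if there is a homomorphism from $q$ to $\mathcal D$, that is, if $\mathcal D$ satisfies $q$. The containment $q\subseteq q'$ holds iff $q'\to q$ [8]. A CQ is *trivial* if it is equivalent to $q_{\rm triv}$. This means that it has a variable $x$ such that $R(x,\dots,x)$ is an atom for every symbol $R$. We write $[n]$ for $\{1,\dots,n\}$.

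**Width.** Graphs are finite and simple. In the *Gaifman graph* of $q$, two variables are adjacent if they occur in a common atom. A CQ is in $\mathsf{GHW}(k)$ if its Gaifman graph has a tree decomposition in which every bag is covered by at most $k$ atoms. If all arities are at most $r$, the Gaifman graph then has treewidth less than $kr$.

We use the following standard facts.

- Every clique lies in a bag of each tree decomposition.
- Treewidth does not increase under taking minors, and it increases by one when a vertex adjacent to all others is added.
- A nonempty graph of treewidth at most $w$ has a vertex of degree at most $w$ and is $(w+1)$-colorable.

**The existential cover game.** A *$k$-union* of $q$ is the set of variables of at most $k$ atoms. A *winning strategy* for Duplicator in the existential $k$-cover game on $q$ and $\mathcal D$ is a nonempty family $\mathcal F$ of partial homomorphisms, whose domains are $k$-unions, with the following property. For each $f\in\mathcal F$ and each $k$-union $U$, some $f'\in\mathcal F$ with domain $U$ agrees with $f$ wherever both are defined. We call the passage from $f$ to $f'$ *moving to $U$*.

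We write $q\to_k\mathcal D$ if a winning strategy exists. For fixed $k$ this can be checked in polynomial time [9]. Clearly, $q\to\mathcal D$ implies $q\to_k\mathcal D$, and $q\to_k\mathcal D\to\mathcal D'$ implies $q\to_k\mathcal D'$.

## 3 Δ-Approximations

Fix $k\geq 1$ and a schema $\sigma$, over which all CQs and databases are taken. The *error* of $p$ with respect to $q$ is the class of databases that satisfy exactly one of $p$ and $q$. A CQ $p\in\mathsf{GHW}(k)$ is a *$\mathsf{GHW}(k)$-Δ-approximation* of $q$ if no CQ in $\mathsf{GHW}(k)$ has an error that is strictly included in that of $p$. It is *incomparable* if, in addition, $p\not\to q$ and $q\not\to p$. A *$\mathsf{GHW}(k)$-underapproximation* of $q$ is a $\subseteq$-maximal CQ among those in $\mathsf{GHW}(k)$ that are contained in $q$. We omit the prefix $\mathsf{GHW}(k)$ when it is clear.

The characterizations in Sections 4.2 and 7 of [4] combine as follows.

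**Proposition 1** [4]. *Let $p\in\mathsf{GHW}(k)$. If $q\to p$, then $p$ is a Δ-approximation of $q$ iff it is an underapproximation of $q$. If $q\not\to p$, then $p$ is a Δ-approximation of $q$ iff $q\to_k p$. In particular, every Δ-approximation $p$ of $q$ satisfies $q\to_kp$.*

*Example 1.* Take a single binary relation, and let $K_n$ be the CQ that describes a symmetric clique on $n>2k$ variables. A CQ in $\mathsf{GHW}(k)$ has no clique of that size. It therefore receives a homomorphism from $K_n$ only if it has a loop, so all underapproximations of $K_n$ are trivial. On the other hand, the injective partial maps witness $K_n\to_kK_{2k}$. Hence $K_{2k}$ is a nontrivial Δ-approximation of $K_n$. ∎

Evaluation asks for a query of small width that lies between $q$ and $\mathcal D$.

**Lemma 1.** *A database $\mathcal D$ satisfies some Δ-approximation of $q$ iff there is a $p\in\mathsf{GHW}(k)$ with $q\to_kp\to\mathcal D$.*

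*Proof.* By Proposition 1, it suffices to show that if $p\in\mathsf{GHW}(k)$ and $q\to p$, then some underapproximation of $q$ maps to $p$. The argument is essentially that of [3].

Let $S$ be the set of variables in the image of a homomorphism from $q$ to $p$. In $p$, replace each occurrence of a variable outside $S$ by a fresh variable. Among atoms that differ only in their fresh variables, keep one. The result $p^\circ$ satisfies $q\to p^\circ\to p$, and its size is bounded in terms of $q$ and $\sigma$. It belongs to $\mathsf{GHW}(k)$: intersect all bags with $S$, and add a leaf bag for each atom.

Up to renaming, there are finitely many $p'\in\mathsf{GHW}(k)$ within this size bound such that $q\to p'\to p$. Take a $\subseteq$-maximal one. If $p'\subseteq p''\subseteq q$ with $p''\in\mathsf{GHW}(k)$, then $p'\subseteq p''\subseteq (p'')^\circ\subseteq q$, and so $p'\equiv p''$ by maximality. ∎

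Nontriviality is the special case of evaluation on one database.

**Lemma 2.** *There is a database $\mathcal D_{\sigma,k}$ that satisfies a CQ $p\in\mathsf{GHW}(k)$ iff $p$ is nontrivial.*

*Proof.* Let $r$ be the maximum arity. Take all facts over $\sigma\times[kr]$, except the facts $R(u,\dots,u)$ in which $u$ has first coordinate $R$. No trivial CQ maps to this database. If $p$ is nontrivial, choose a proper $kr$-coloring $\kappa$ of its Gaifman graph. For each variable $x$, choose a symbol $R_x$ with $R_x(x,\dots,x)\notin p$. Then $x\mapsto(R_x,\kappa(x))$ is a homomorphism. ∎

Our main results are the following. The schemas $\sigma_k$ are defined in Section 4.1.

**Theorem 1.** *Fix $k\ge2$. For Boolean CQs over $\sigma_k$, nontriviality, incomparable existence, and evaluation are r.e.-complete. Evaluation remains r.e.-complete for a suitable fixed database, and also for a suitable fixed query.*

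**Theorem 2.** *Let $k=1$. For Boolean CQs over any fixed schema, nontriviality and evaluation are in EXPTIME. Over $\sigma_1$, both of them and incomparable existence are EXPTIME-hard.*

## 4 Stacks in Graphs of Bounded Treewidth

Fix $k\ge1$, and put
$$r=4k+14,\qquad w=kr-3.$$
We reduce from the following kind of machine.

A *$k$-stack game* $M$ has a finite set $Q$ of states with an initial state $s_0$. A *configuration* is a tuple $(s,z_1,\dots,z_k)$ with $s\in Q$ and $z_j\in\{0,1\}^*$. The *top* of a word is its last letter, or $\bot$ if the word is empty. To each state $s$ and each $k$-tuple of tops, $M$ assigns a finite set of *challenges* of the following kinds:

- $\mathrm{push}(j,\alpha,s')$ appends the letter $\alpha$ to $z_j$ and enters $s'$.
- $\mathrm{pop}(j,s')$ removes the last letter of $z_j$ and enters $s'$. It is allowed only if the $j$-th top is not $\bot$.
- $\mathrm{choose}(Q')$, where $Q'\subseteq Q\setminus\{s\}$ and $|Q'|\le2$, enters a state of $Q'$ and leaves the stacks unchanged.

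The configurations that can result from a challenge are its *answers*. Thus $\mathrm{choose}(\emptyset)$ has no answer. An *invariant* is a set of configurations that contains $(s_0,\varepsilon,\dots,\varepsilon)$ and contains an answer to every challenge of each of its members. It is *over* a language $L$ if all its stack contents belong to $L$.

Our goal is a CQ that has a nontrivial Δ-approximation iff $M$ has a *finite* invariant.

### 4.1 Labeled graphs

The set $\Lambda$ of *labels* consists of:

- two *hub labels* $\mathsf F$ and $\mathsf T$;
- the *padding labels* $\gamma_1,\dots,\gamma_{w+1}$;
- the *stack labels* $(i,\alpha,\rho)$, with a *color* $i\in\mathbb Z_{w+1}$, a *letter* $\alpha\in\{0,1,\bot\}$, and a *level* $\rho\in\mathbb Z_3$, where $\rho=0$ if $\alpha=\bot$.

The schema $\sigma_k$ has one $r$-ary symbol $P_\ell$ for each $\ell\in\Lambda$.

In a *labeled graph* $G$, every vertex has exactly one label. The database $\mathcal D(G)$ contains $P_\ell(u_1,\dots,u_r)$ iff $\{u_1,\dots,u_r\}$ is a clique of $G$ that does not consist of a single vertex with label $\ell$. Note that $\mathcal D(G)$ is never trivial. A label-preserving graph homomorphism from $G$ to $H$ is also a homomorphism from $\mathcal D(G)$ to $\mathcal D(H)$.

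The labels $(i,\bot,0)$, and the vertices that carry them, are called *roots*. For a stack label $\ell$ of color $i$, the set of *required colors* is
$$\mathrm{Req}(\ell)=\begin{cases}\mathbb Z_{w+1}\setminus\{i\}&\text{if $\ell$ is a root,}\\ \mathbb Z_{w+1}\setminus\{i,i+1\}&\text{otherwise.}\end{cases}$$
If $\ell$ is not a root, $\mathrm{Pred}(\ell)$ is the set of labels of the same color whose level is one less. It has at most three elements.

We say that $G$ *spells* the word $\alpha_1\cdots\alpha_n\in\{0,1\}^*$ if, for some $i$, it has a walk with labels
$$(i,\bot,0),\ (i,\alpha_1,1),\ \dots,\ (i,\alpha_n,n\bmod 3).$$

### 4.2 Forcing a tree with one root

A *stack tree* is a tree with stack labels of a single color that has exactly one root, and in which the level of each vertex is its distance from the root modulo 3. For a vertex $u$ of such a tree, let $\mathrm{word}(u)$ be the word spelled by the path from the root to $u$. The levels tell the parent of $u$ apart from its children.

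A *monochromatic component* is a connected component of the subgraph induced by the vertices of one color. The next lemma derives the existence of a stack tree from purely existential conditions.

**Lemma 3.** *Let $G$ be a nonempty graph with stack labels and treewidth at most $w$. Assume that every vertex, with label $\ell$ say, has*

1. *a neighbor of each color in $\mathrm{Req}(\ell)$, and*
2. *a neighbor with label in $\mathrm{Pred}(\ell)$, unless $\ell$ is a root.*

*Then some monochromatic component of $G$ is a stack tree.*

*Proof.* Suppose that every monochromatic component $K$ contains a cycle or two roots. If $K$ contains a cycle, partition $K$ into three connected and pairwise adjacent sets, by cutting the cycle into three arcs and growing them. Otherwise $K$ is a tree with two roots. In this case, partition it into two connected and adjacent sets that each contain a root.

Contract every one of these sets to a vertex. A set of the first kind has two neighbors of its own color and, by (1), neighbors of at least $w-1$ other colors. A set of the second kind has one neighbor of its own color and neighbors of $w$ other colors. We obtain a minor of minimum degree at least $w+1$, which is impossible.

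Hence some component $T$ is a tree with at most one root. Start at any vertex $u$ of $T$, and follow the neighbors given by (2). The level decreases in each step, so the walk never returns to the vertex it has just left. It is therefore a path, and it must end in a root. Thus $T$ has exactly one root, and the distance from $u$ to it is congruent to the level of $u$. ∎

Conversely, the hypotheses allow arbitrarily large stack trees. Let $Z\subseteq\{0,1\}^*$ be finite, nonempty, and prefix-closed. The labeled graph $G_Z$ has the vertices $(i,z)\in\mathbb Z_{w+1}\times Z$. The label of $(i,z)$ consists of the color $i$, the top of $z$, and the level $|z|\bmod3$. Each vertex $(i,z\alpha)$ is adjacent to $(i,z)$. In addition, each vertex with label $\ell$ is adjacent to the roots $(i',\varepsilon)$ with $i'\in\mathrm{Req}(\ell)$.

For a graph $G$ with stack labels, we define an extension $\widehat G$. For each vertex $u$ of $G$, add a clique $u^1,\dots,u^{w+1}$ with labels $\gamma_1,\dots,\gamma_{w+1}$, and join $u$ to $u^1,\dots,u^w$. Then add two *hubs* $u_{\mathsf F}$ and $u_{\mathsf T}$, with labels $\mathsf F$ and $\mathsf T$, adjacent to each other and to all other vertices.

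**Lemma 4.** *The CQ $\mathcal D(\widehat{G_Z})$ is in $\mathsf{GHW}(k)$.*

*Proof.* Start with a central bag that holds the $w+1$ roots. For each vertex $(i,z\alpha)$, take the bag
$$\{(i,z),(i,z\alpha)\}\cup\{(i',\varepsilon): i'\ne i,i+1\}.$$
Attach it to the bag of $(i,z)$, or to the central bag if $z=\varepsilon$. For each vertex $u$ of $G_Z$, attach $\{u,u^1,\dots,u^w\}$ to a bag that contains $u$, and attach $\{u^1,\dots,u^{w+1}\}$ to this new bag. Finally, add the hubs to all bags.

This is a tree decomposition of $\widehat{G_Z}$ whose bags are cliques of size $w+3=kr$. Every clique of size $r$ is the variable set of an atom, so $k$ atoms cover each bag. ∎

### 4.3 Token systems

We operate the stacks with $k$ tokens that walk on a labeled graph. A *token system* has a finite set of *modes*, including an initial mode $\mu_0$. Each mode $\mu$ prescribes stack labels $\lambda_1(\mu),\dots,\lambda_k(\mu)$. There is also a set of *rules* $(\mu,S)$, where $S$ is a set of at most three modes and $\mu\notin S$.

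A *placement* in $G$ is a tuple $(\mu,u_1,\dots,u_k)$ in which $u_j$ is a vertex with label $\lambda_j(\mu)$. A *step* leads from a placement $(\mu,\bar u)$ to a placement $(\mu',\bar u')$ such that each $u'_j$ is equal or adjacent to $u_j$. A *model* in $G$ is a set $C$ of placements such that:

- some placement in $C$ has mode $\mu_0$; and
- for each $(\mu,\bar u)\in C$ and each rule $(\mu,S)$, there is a step to a placement in $C$ whose mode is in $S$.

From a $k$-stack game $M$ we build a token system $\mathcal T_M$. Its modes are the pairs $(s,\bar\ell)$, where $s\in Q\cup\{\mathrm{idle}\}$ and $\bar\ell$ is the tuple of prescribed labels. The initial mode has state idle and $k$ root labels of color 0. Write $\bar\ell[j\leftarrow\ell']$ for $\bar\ell$ with its $j$-th entry replaced by $\ell'$. The mode $(s,\bar\ell)$ has one rule for each of the following target sets.

- *Jump.* $\{(\mathrm{idle},\bar\ell[j\leftarrow(i,\bot,0)])\}$, for each $j$ and each $i\in\mathrm{Req}(\ell_j)$.
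- *Descend.* $\{(\mathrm{idle},\bar\ell[j\leftarrow\ell']):\ell'\in\mathrm{Pred}(\ell_j)\}$, for each $j$ such that $\ell_j$ is not a root.
- *Start.* $\{(s_0,\bar\ell)\}$, if $s\ne s_0$ and all $\ell_j$ are roots.
- *Play.* If $s\in Q$, there is one set for each challenge that $M$ assigns to $s$ and the letters of $\bar\ell$:
  - for $\mathrm{push}(j,\alpha,s')$, the set $\{(s',\bar\ell[j\leftarrow(i,\alpha,\rho+1)])\}$, where $\ell_j$ has color $i$ and level $\rho$;
  - for $\mathrm{pop}(j,s')$, the set $\{(s',\bar\ell[j\leftarrow\ell']):\ell'\in\mathrm{Pred}(\ell_j)\}$;
  - for $\mathrm{choose}(Q')$, the set $\{(s',\bar\ell):s'\in Q'\}$.

**Proposition 2.** *The following statements hold.*

1. *If $\mathcal T_M$ has a model in a labeled graph $G$ of treewidth at most $w$, then $M$ has a finite invariant whose stack contents are all spelled by $G$.*
2. *If $M$ has an invariant over a finite prefix-closed set $Z$, then $\mathcal T_M$ has a model in $G_Z$.*

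*Proof.* (1) Let $C$ be a model. We trap the tokens, one after another, in stack trees $T_1,\dots,T_k$ that are induced subgraphs of $G$. Let $C_j$ be the set of placements in $C$ with $u_1\in T_1,\dots,u_j\in T_j$. We maintain that $C_j$ is nonempty and that:

$(*)$ A step from $C_j$ to $C$ that preserves the colors of tokens $1,\dots,j$ ends in $C_j$.

This holds for $C_0=C$. Given $C_{j-1}$, let $U$ be the set of vertices occupied by token $j$ in its placements. The jump and descend rules for token $j$ preserve the labels of all other tokens. By $(*)$, the steps that they provide stay in $C_{j-1}$. Hence $G[U]$ satisfies the hypotheses of Lemma 3. Let $T_j$ be a monochromatic component of $G[U]$ that is a stack tree.

Then $C_j$ is nonempty. A step as in $(*)$ ends in $C_{j-1}$, so token $j$ ends in $U$. Since it keeps its color and moves along at most one edge, it remains in $T_j$. This proves $(*)$ for $C_j$.

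Now consider the finite set
$$I=\{(s,\mathrm{word}(u_1),\dots,\mathrm{word}(u_k)) : ((s,\bar\ell),\bar u)\in C_k,\ s\in Q\},$$
where $\mathrm{word}(u_j)$ is taken in $T_j$. All rules other than jumps preserve all colors, so their steps stay in $C_k$. In such a step, a token whose level is unchanged stays where it is. A token whose level increases moves to a child, and a token whose level decreases moves to its parent.

From any placement in $C_k$, the descend rules therefore bring all tokens to their roots. Then either the state is $s_0$ or the start rule applies. So $I$ contains the initial configuration. The letter of $u_j$ is the top of $\mathrm{word}(u_j)$, and hence the play rules provide an answer in $I$ to every challenge.

(2) Let $I$ be the invariant. Take all placements in $G_Z$ with state idle. Add all placements with a state $s\in Q$ and vertices $(i_1,z_1),\dots,(i_k,z_k)$ such that $(s,z_1,\dots,z_k)\in I$. The edges of $G_Z$ provide the steps for the jump and descend rules. The start and play rules are satisfied because $I$ is an invariant over $Z$. ∎

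## 5 Simulating Token Systems in the Existential Cover Game

We now express the existence of a model as a winning condition for Duplicator. It is convenient to pass through a language that is richer than CQs.

### 5.1 Constraint systems

A *constraint system* $\Phi$ has two kinds of variables, *bits* and *vertex variables*. They are covered by *blocks*, each of which is a set of at most $2k+4$ bits and at most four vertex variables. An *assignment over* a labeled graph $G$ maps bits to $\{0,1\}$ and vertex variables to $V(G)\cup\{*\}$. Each block carries constraints on its variables, of the following forms:

- a nonempty propositional clause over bits;
- $b\Rightarrow\ell(x)$, for a stack label $\ell$, which says that if $b=1$ then $x$ is a vertex with label $\ell$;
- $x\approx y$, which says that $x=y$ or one of them is $*$.

An assignment *satisfies* a block if it satisfies these constraints and the vertices assigned to the variables of the block form a clique. A *solution* is an assignment that satisfies all blocks.

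A *position* is a pair $(X,f)$, where $X$ is a nonempty set of at most $k$ blocks and $f$ is an assignment on $\bigcup X$ that satisfies them. A *$k$-strategy* is a nonempty set of positions with the following property. For each of its members $(X,f)$ and each nonempty set $X'$ of at most $k$ blocks, it has a member $(X',f')$ such that $f$ and $f'$ agree on their common variables. We again speak of *moving to $X'$*.

CQs have neither disjunction nor negation. Still, they can express constraint systems on databases $\mathcal D(G)$ of small treewidth.

**Proposition 3.** *From a constraint system $\Phi$ one can compute in polynomial time a CQ $q_\Phi$ over $\sigma_k$ such that:*

1. *Let $G$ be a labeled graph of treewidth less than $kr$. If $q_\Phi\to_k\mathcal D(G)$, then $\Phi$ has a $k$-strategy over an induced subgraph of $G$ of treewidth at most $w$. If $q_\Phi\to\mathcal D(G)$, then $\Phi$ has a solution over such a subgraph.*
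2. *If $\Phi$ has a $k$-strategy over a nonempty graph $G$ with stack labels, then $q_\Phi\to_k\mathcal D(\widehat G)$ and $\mathcal D(\widehat G)\not\to q_\Phi$.*

The two hubs serve as truth values. Negative conditions come from the loops that are missing in $\mathcal D(G)$, and disjunctions come from the bound on treewidth. The proof is in the appendix.

### 5.2 A one-way gadget

A model can have arbitrarily many placements with the same mode, whereas a constraint system has a fixed number of variables. Duplicator must therefore be able to overwrite variables. We arrange that Spoiler can trigger a rule only by committing all $k$ of his blocks to a parity gadget. At that moment he holds nothing that Duplicator needs to overwrite.

**Proposition 4.** *Let $\mathcal T$ be a token system whose initial mode has at least two rules. One can compute in polynomial time a constraint system $\Phi_{\mathcal T}$ such that, for every labeled graph $G$:*

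1. *$\Phi_{\mathcal T}$ has no solution over $G$; and*
2. *$\Phi_{\mathcal T}$ has a $k$-strategy over $G$ iff $\mathcal T$ has a model in $G$.*

*Proof.* For each mode $\mu$ there are a bit $a_\mu$, which says that $\mu$ is active, and vertex variables $x_{\mu,1},\dots,x_{\mu,k}$. For each rule $e=(\mu,S)$ there are:

- *trigger bits* $t_{e,v}$, for $v\in[2k]$;
- *parity bits* $c_{e,vv'}=c_{e,v'v}$, for distinct $v,v'\in[2k]$;
- a *branch bit* $d_{e,\nu}$ and vertex variables $m_{e,\nu,1},\dots,m_{e,\nu,k}$, for each $\nu\in S$.

For $v\in[2k]$, let $E_{e,v}$ be the equation which says that $\sum_{v'\ne v}c_{e,vv'}$ is odd if $v=1$ and even otherwise. Each parity bit occurs in two equations. Hence the $2k$ equations of a rule cannot all hold.

The blocks are the following, where $j\in[k]$, $e=(\mu,S)$, and $\nu\in S$.

- **Mode blocks** $\{a_\mu,x_{\mu,j}\}$, for every mode $\mu$. The constraint is $a_\mu\Rightarrow\lambda_j(\mu)(x_{\mu,j})$. For $\mu=\mu_0$ we add the clause $a_{\mu_0}$.
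- **Parity blocks** $\mathrm{Par}(e,v)$, for $v\in[2k]$. The block contains $a_\mu$, $t_{e,v}$, all $c_{e,vv'}$, and the variable $x_{\mu,j}$ with $j\equiv v\pmod k$. Its clauses say that $t_{e,v}=1$ or $E_{e,v}$ holds.
- **Exit blocks** $\mathrm{Out}(e,j)$. The block contains $a_\mu$, $x_{\mu,j}$, all trigger and branch bits of $e$, and all $m_{e,\nu,j}$. Its constraints are
$$\neg a_\mu\vee\neg t_{e,v}\vee\bigvee_{\nu\in S}d_{e,\nu}\quad(v\in[2k]),\qquad d_{e,\nu}\Rightarrow\lambda_j(\nu)(m_{e,\nu,j})\quad(\nu\in S).$$
- **Entry blocks** $\mathrm{In}(e,\nu,j)=\{d_{e,\nu},m_{e,\nu,j},a_\nu,x_{\nu,j}\}$. The constraints are $\neg d_{e,\nu}\vee a_\nu$ and $m_{e,\nu,j}\approx x_{\nu,j}$.
- **Exclusion blocks** $\{d,d'\}$, for any two distinct branch bits of the system. The constraint is $\neg d\vee\neg d'$.

All blocks respect the size limits.

*There is no solution.* A solution has $a_{\mu_0}=1$ and sets a trigger bit of every rule. By the exit blocks, it sets a branch bit of each rule of $\mu_0$. As there are two such rules, it violates an exclusion block.

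*From a strategy to a model.* Let $C$ consist of the tuples $(\mu,\bar u)$ such that some position of the strategy assigns $a_\mu=1$ and $x_{\mu,j}=u_j$ for all $j$. Moving to the $k$ mode blocks of $\mu$ shows that these tuples are placements. Moving to those of $\mu_0$ shows that one of them has mode $\mu_0$.

Let $(\mu,\bar u)\in C$ and let $e=(\mu,S)$ be a rule. From a position that witnesses $(\mu,\bar u)$, move to $\{\mathrm{Par}(e,v):v\le k\}$ and then to $\{\mathrm{Par}(e,v):v>k\}$. Both moves retain $a_\mu$ and all $x_{\mu,j}$. The two positions agree on their common parity bits, so together they define one assignment to all parity bits of $e$. Some equation fails under it. Thus one of the two positions sets a trigger bit to 1.

From that position, move to $\{\mathrm{Out}(e,j):j\in[k]\}$. Then $d_{e,\nu}=1$ for some $\nu\in S$. Each $m_{e,\nu,j}$ is a vertex $u'_j$ with label $\lambda_j(\nu)$, and it is equal or adjacent to $u_j$ by the clique condition. Finally, move to $\{\mathrm{In}(e,\nu,j):j\in[k]\}$. Now $a_\nu=1$, so the values of the $x_{\nu,j}$ form a placement in $C$. In particular they are not $*$, and hence they equal the $u'_j$. This is the required step.

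*From a model to a strategy.* Let $C$ be a model. Call an assignment $g$ to all variables *good* if:

- (G1) for each mode $\mu$, either $g(a_\mu)=1$ and $(\mu,g(x_{\mu,1}),\dots,g(x_{\mu,k}))\in C$, or $g(a_\mu)=0$ and all $g(x_{\mu,j})$ are $*$;
- (G2) $g$ satisfies all blocks other than the parity blocks;
- (G3) for each rule $e$, exactly one equation $E_{e,v}$ fails. Its index $v_e$ is the *defect* of $e$.

A good $g$ violates $\mathrm{Par}(e,v)$ exactly when $v=v_e$ and $g(t_{e,v})=0$. The strategy consists of all positions $(X,f)$ in which $f$ is the restriction of a good assignment.

Good assignments exist. Set $a_{\mu_0}=1$, take the $x_{\mu_0,j}$ from a placement in $C$, and set all other variables to $0$ or $*$. Restricting this assignment to a mode block shows that the strategy is nonempty.

Now let $g$ be good and satisfy the blocks in $X$, and let $X'$ be given. We find a good $g'$ that satisfies the blocks in $X'$ and agrees with $g$ on $\bigcup X\cap\bigcup X'$.

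*Case 1: every rule has a parity block outside $X\cup X'$.* Consider each rule $e$ such that $\mathrm{Par}(e,v_e)$ is in $X'$ and is violated by $g$. This block is not in $X$. Choose $v'$ with $\mathrm{Par}(e,v')\notin X\cup X'$, and flip $c_{e,v_ev'}$. This bit occurs only in these two blocks, so it is not in $\bigcup X$. The defect of $e$ moves to $v'$. After all these flips, the assignment is as required.

*Case 2: $X\cup X'$ contains all $2k$ parity blocks of a rule $e=(\mu,S)$.* Then $X$ and $X'$ partition these blocks. Their common variables are therefore among $a_\mu$, the $x_{\mu,j}$, and the parity bits of $e$. We obtain $g'$ from $g$ as follows.

1. Set all trigger and branch bits of all rules to 0, and set all variables $m$ to $*$. Then set $t_{e,v_e}=1$.
2. If $g(a_\mu)=1$, then (G1) gives a placement of mode $\mu$ in $C$. Choose a step from it to some $(\nu,\bar u')\in C$ with $\nu\in S$. Set $d_{e,\nu}=a_\nu=1$, and set $m_{e,\nu,j}=x_{\nu,j}=u'_j$ for all $j$.

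Since $\nu\ne\mu$, no common variable has changed. Conditions (G1) and (G3) still hold, and $a_{\mu_0}$ is still 1. So the mode blocks are satisfied.

The exit and entry blocks of rules other than $e$ are satisfied, because their trigger and branch bits are 0 and their variables $m$ are $*$. If $g(a_\mu)=0$, those of $e$ are satisfied because $a_\mu$ and their branch bits are 0 and their variables $m$ are $*$. Otherwise, they are satisfied by the choice of the step. At most one branch bit is 1, so the exclusion blocks are satisfied as well. Hence $g'$ is good. Finally, $t_{e,v_e}=1$ ensures that $g'$ satisfies all parity blocks of $e$, and so all blocks in $X'$. ∎

## 6 Existence and Evaluation of Δ-Approximations

### 6.1 The reduction

For a $k$-stack game $M$, let $q_M$ be the CQ that Proposition 3 assigns to $\Phi_{\mathcal T_M}$. Proposition 4 applies because the initial mode of $\mathcal T_M$ has at least $w\ge 2$ jump rules. For fixed $k$, the CQ $q_M$ can be computed in polynomial time.

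To handle a fixed query, we also need databases that restrict the stack contents. Let $L\subseteq\{0,1\}^*$ be given by a deterministic finite automaton with initial state $\eta_0$, a partial transition function $\delta$, and only accepting states. Thus $L$ is prefix-closed.

The vertices of the labeled graph $H_L$ are the triples $(\ell,n,\eta)$, where $\ell$ is the label of the vertex, $n\in[kr]$, and $\eta$ is a state. If $\ell$ is a root, we require $\eta=\eta_0$. Two vertices $(\ell,n,\eta)$ and $(\ell',n',\eta')$ are adjacent iff $n\ne n'$ and the following holds, also with their roles exchanged:

> If $\ell$ is a stack label of color $i$ and level $\rho$, and $\ell'=(i,\alpha,\rho+1)$ with $\alpha\ne\bot$, then $\delta(\eta,\alpha)=\eta'$.

Every word spelled by $H_L$ belongs to $L$. We put $\mathcal D_L=\mathcal D(H_L)$.

**Theorem 3.** *Fix $k\ge1$. Let $M$ be a $k$-stack game, and let $L$ be as above.*

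1. *If $M$ has no finite invariant, then every $p\in\mathsf{GHW}(k)$ with $q_M\to_kp$ is trivial. In particular, all Δ-approximations of $q_M$ are trivial.*
2. *If $M$ has a finite invariant over $L$, then $\mathcal D_L$ satisfies an incomparable Δ-approximation of $q_M$.*
3. *If $\mathcal D_L$ satisfies some Δ-approximation of $q_M$, then $M$ has a finite invariant over $L$.*

*Proof.* We start with an observation that serves for (1) and (3). Let $p\in\mathsf{GHW}(k)$ with $q_M\to_kp$. Suppose that the Gaifman graph $G$ of $p$ is labeled in such a way that $P_\ell(u,\dots,u)\notin p$ whenever $u$ has label $\ell$. Then every atom of $p$ is in $\mathcal D(G)$, so $q_M\to_k\mathcal D(G)$. Moreover, $G$ has treewidth less than $kr$. Propositions 3(1), 4(2), and 2(1), in this order, give a finite invariant of $M$ whose stack contents are spelled by $G$.

(1) If $p$ is nontrivial, each of its variables lacks a loop in some relation. So a labeling as in the observation exists, and $M$ has a finite invariant. The second sentence follows from Proposition 1.

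(3) Let $p$ be a Δ-approximation of $q_M$, and let $h$ be a homomorphism from $p$ to $\mathcal D_L$. Give each variable $u$ the label of $h(u)$. Then the observation applies. Since $h$ maps adjacent vertices with different labels to adjacent vertices, every word spelled by $G$ is spelled by $H_L$. So the invariant is over $L$.

(2) Let $Z\subseteq L$ be the set of prefixes of the stack contents in the invariant, and put $p=\mathcal D(\widehat{G_Z})$. By Lemma 4, $p\in\mathsf{GHW}(k)$. Propositions 2(2), 4(2), and 3(2) give $q_M\to_kp$ and $p\not\to q_M$. Propositions 3(1) and 4(1) give $q_M\not\to p$. By Proposition 1, $p$ is an incomparable Δ-approximation of $q_M$.

Finally, let $\kappa$ be a proper $kr$-coloring of $\widehat{G_Z}$. Map each vertex $u$ with label $\ell$ to $(\ell,\kappa(u),\eta)$. Here $\eta$ is the state reached on $z$ if $u=(i,z)$, and $\eta=\eta_0$ for hubs and padding vertices. This is a label-preserving homomorphism to $H_L$. Hence $p\to\mathcal D_L$. ∎

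An incomparable Δ-approximation is nontrivial, since a trivial CQ is contained in every CQ. Taking $L=\{0,1\}^*$, we obtain the following.

**Corollary 1.** *Fix $k\ge1$. The existence of a finite invariant for a $k$-stack game reduces in polynomial time to each of the following problems over $\sigma_k$: nontriviality, incomparable existence, and evaluation on the fixed database $\mathcal D_{\{0,1\}^*}$.*

### 6.2 Width at least two

*Proof of Theorem 1.* All three problems are r.e. For incomparable existence and evaluation, enumerate the CQs $p\in\mathsf{GHW}(k)$ and test the conditions of Proposition 1 and Lemma 1, respectively. Nontriviality is a special case of evaluation by Lemma 2.

For hardness, take a Turing machine and modify it so that it counts its steps on its tape. Its run on the empty input then visits finitely many configurations iff it halts. Simulate the tape by two stacks in the usual way, and leave the other stacks empty. This gives a $k$-stack game in which each configuration of the run has one challenge with one answer, except that a halting configuration has no challenge. The run is an invariant, and it is included in every invariant. So a finite invariant exists iff the machine halts. Corollary 1 now gives all claims except the one about a fixed query.

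For that claim, fix a machine $\mathcal U$ with unary input whose halting set $K\subseteq\{1,2,\dots\}$ is r.e.-complete. The game $M_{\mathcal U}$ works in three phases.

1. It pushes 1 on the first stack. It then repeatedly chooses between pushing another 1 and pushing a 0, which ends the phase. The stack now holds $1^m0$ for some $m\ge1$.
2. It pushes 0 on the second stack. It then empties the first stack, while writing above this 0 the initial tape of $\mathcal U$ for input $m$. Finally, it pushes 0 on the first stack.
3. It simulates $\mathcal U$ with a step counter, without removing the two bottom zeros.

For $n\ge1$, let $L_n$ consist of the prefixes of $1^n0$ and all words that start with 0. An invariant over $L_n$ has to answer the choices of the first phase so that $m=n$. The rest of the run is then determined, and its stack contents lie in $L_n$. Thus $M_{\mathcal U}$ has a finite invariant over $L_n$ iff $n\in K$. By Theorem 3, this holds iff $\mathcal D_{L_n}$ satisfies some Δ-approximation of the fixed CQ $q_{M_{\mathcal U}}$. ∎

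**Corollary 2.** *Fix $k\ge2$ and consider Boolean CQs $q$ over $\sigma_k$.*

1. *No computable function of $q$ bounds the size of a smallest nontrivial Δ-approximation of $q$, when one exists. The same holds for incomparable Δ-approximations.*
2. *It is undecidable whether $q\to_k\mathcal D$ implies $q\to\mathcal D$ for all databases $\mathcal D$ of generalized hypertreewidth at most $k$.*

*Proof.* (1) Given either bound, we could search up to it for a nontrivial $p\in\mathsf{GHW}(k)$ with $q_M\to_kp$. By Theorem 3, this would decide whether $M$ has a finite invariant.

(2) If $M$ has no finite invariant, every such $\mathcal D$ with $q_M\to_k\mathcal D$ is trivial, and so $q_M\to\mathcal D$. Otherwise, an incomparable Δ-approximation of $q_M$ is a counterexample. ∎

### 6.3 The acyclic case

*Proof of Theorem 2.* The upper bound uses the automata of [4, Section 5.1]. There, the CQs $p\in\mathsf{GHW}(1)$ are encoded as annotated trees, and two two-way alternating tree automata are built. The first checks that the annotation describes a homomorphism from $p$ to $q$. The second checks that it describes a winning strategy for $q\to_1p$. For fixed arity, both have polynomially many states and can be built in exponential time.

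The first automaton uses $q$ only as the target of the homomorphism, so we can build it for $\mathcal D$ instead. The intersection of the two is then nonempty iff $q\to_1p\to\mathcal D$ for some $p\in\mathsf{GHW}(1)$. Emptiness can be tested in time exponential in the number of states [10]. By Lemmas 1 and 2, evaluation and nontriviality are in EXPTIME.

For the lower bound, it suffices by Corollary 1 to show that the existence of a finite invariant is EXPTIME-hard for 1-stack games. We use the standard simulation of alternating space by a pushdown game [7,15].

Fix an alternating polynomial-space machine for an EXPTIME-complete language. We may assume that all its computations halt, and that each non-halting configuration has a first and a second successor. On a given input, its configurations are words of a polynomial length $n$. The $i$-th symbol of the $c$-th successor is determined by $c$ and the symbols at positions $i-1,i,i+1$. We encode symbols by binary words of a fixed length.

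The game *wins* by entering a state without challenges, and *loses* by entering a state with the challenge $\mathrm{choose}(\emptyset)$. It first pushes the initial configuration. After a configuration has been pushed, the game wins if that configuration is accepting and loses if it is rejecting. Otherwise it selects $c\in\{1,2\}$. This is done by one challenge with two answers for an existential configuration, and by two challenges for a universal one. Then $n$ symbols are selected by choices and pushed.

After each of these symbols there are two challenges. One continues the process. The other starts a test that pops at most $n+2$ symbols, compares the new symbol with the relevant symbols of the previous configuration, and wins or loses according to whether it is correct. The states store only $c$, a position, a counter, and constantly many symbols. So the game has polynomial size.

If the machine accepts, answer all choices according to a finite accepting computation tree. The configurations of the game reached in this way form a finite invariant. Conversely, given an invariant, start from the initial configuration and follow answers inside it. Every pushed symbol is correct, since otherwise its test would lead to a challenge without an answer. We obtain a computation tree without rejecting leaves, so the machine accepts. ∎

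## 7 Final Remarks

The undecidability comes from the requirement that approximations be finite. Every CQ $q$ has a possibly infinite overapproximation of width $k$ that maps homomorphically to $q$ [4], and that therefore is nontrivial whenever $q$ is. Theorem 1 shows that for $k\ge2$ one cannot decide whether some finite nontrivial query is also optimal.

Several questions remain open. Our schemas have arity $4k+14$, and we do not know whether the three problems are decidable over binary schemas for $k\ge2$. Our proof also does not cover approximations of bounded treewidth, because the gadget of Section 5.2 relies on Spoiler paying for atoms rather than for variables. Finally, it would be useful to find natural classes of CQs for which a smallest nontrivial Δ-approximation has computably bounded size.

## Appendix

*Proof of Proposition 3.* For a nonempty set $Y$ of at most $r$ variables, let $P_\ell[Y]$ be the atom that lists the variables of $Y$ in some order and then repeats the last one. In $\mathcal D(G)$, this atom says that the image of $Y$ is a clique and is not a single vertex with label $\ell$. In particular, $P_\ell[y]$ forbids the label $\ell$ for $y$. By forbidding all other labels, we can also prescribe a label.

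**Construction.** The CQ $q_\Phi$ has two variables $h_{\mathsf F}$ and $h_{\mathsf T}$, the variables of $\Phi$, a variable $\bar b$ for each bit $b$, and auxiliary variables. For a block $\beta$, put
$$\beta^+=\{h_{\mathsf F},h_{\mathsf T}\}\cup\beta\cup\{\bar b: b\text{ a bit in }\beta\}.$$
This set has at most $2+4+2(2k+4)=r$ elements.

For a set $Y$ of one or two variables, the gadget $\mathrm{Few}(Y)$ has fresh variables $g_1,\dots,g_n$, where $n=w+2-|Y|$. It prescribes the label $\gamma_i$ for $g_i$, forbids all padding labels for the variables of $Y$, and contains the atoms
$$P_{\mathsf F}[\{h_{\mathsf F},h_{\mathsf T},g_i,g_j\}\cup Y]\qquad(1\le i<j\le n).$$

The CQ $q_\Phi$ is the union of CQs $q_\beta$, one for each block $\beta$. Each $q_\beta$ has its own fresh variables and consists of:

- (a) the atom $P_{\mathsf F}[\beta^+]$, and atoms that prescribe the labels $\mathsf F$ and $\mathsf T$ for $h_{\mathsf F}$ and $h_{\mathsf T}$;
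- (b) for each bit $b\in\beta$, the gadgets $\mathrm{Few}(\{b\})$ and $\mathrm{Few}(\{\bar b\})$, and the atoms $P_{\mathsf F}[b,\bar b]$ and $P_{\mathsf T}[b,\bar b]$;
- (c) for each clause, the atom $P_{\mathsf F}[Y]$, where $Y$ is its set of literals with $\neg b$ read as $\bar b$;
- (d) for each constraint $x\approx y$, where $x$ and $y$ are distinct variables, the gadget $\mathrm{Few}(\{x,y\})$;
- (e) for each constraint $b\Rightarrow\ell(x)$, a fresh variable $y$, the gadget $\mathrm{Few}(\{x,y\})$, the atom $P_{\mathsf F}[h_{\mathsf F},h_{\mathsf T},b,\bar b,x,y]$, and the atoms
$$P_{\mathsf T}[b,x],\quad P_{\mathsf F}[\bar b,x],\quad P_{\mathsf T}[b,y],\quad P_{\mathsf F}[\bar b,y],\quad P_{\ell'}[x,y]\ \ (\ell'\ne\ell).$$

**Proof of (1).** Let $\mathcal F$ be a winning strategy for $q_\Phi\to_k\mathcal D(G)$. Call an atom *anchored* if it contains both $h_{\mathsf F}$ and $h_{\mathsf T}$. Choose a member of $\mathcal F$ whose domain is the variable set of an anchored atom. Call its values $u_{\mathsf F}$ and $u_{\mathsf T}$ on these two variables the *hubs*. They are adjacent and have labels $\mathsf F$ and $\mathsf T$.

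Let $\mathcal F_0$ consist of the members of $\mathcal F$ that take these two values and whose domain is a union of at most $k$ anchored atoms. Moves between such domains stay in $\mathcal F_0$.

Let $G^\circ$ be the subgraph induced by the common neighbors of the hubs. Adding the hubs raises its treewidth by two, so its treewidth is at most $kr-3=w$. The image of an anchored atom is a clique. Hence every value of a member of $\mathcal F_0$ is a hub or a vertex of $G^\circ$.

*Claim.* If $q_\Phi$ contains $\mathrm{Few}(Y)$ and $f\in\mathcal F_0$ is defined on $Y$, then $f(Y)$ contains fewer than $|Y|$ vertices of $G^\circ$.

Suppose not. Let $W$ be the set of all values $f'(g_i)$, where $i\in[n]$ and $f'\in\mathcal F_0$ is defined on $Y\cup\{g_i\}$ and agrees with $f$ on $Y$. By the label atoms, $W$ lies in $G^\circ$ and is disjoint from $f(Y)$. Moving from $f$ to the anchored atoms of the gadget shows that $f(Y)$ is a clique and that all labels $\gamma_1,\dots,\gamma_n$ occur in $W$.

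Now take $u=f'(g_i)\in W$ and $j\ne i$. Move from $f'$ to the anchored atom that contains $g_i$ and $g_j$. This shows that $u$ is adjacent to all of $f(Y)$ and to a vertex of $W$ with label $\gamma_j$. Therefore $W\cup f(Y)$ induces a subgraph of $G^\circ$ of minimum degree at least $n-1+|Y|=w+1$. This is impossible, which proves the claim.

Let $X$ be a nonempty set of at most $k$ blocks, and let $f\in\mathcal F_0$ have domain $\bigcup_{\beta\in X}\beta^+$. By (b) and the claim, $f$ maps each pair $b,\bar b$ onto the two hubs. For bits, read $u_{\mathsf T}$ as 1 and $u_{\mathsf F}$ as 0. For vertex variables, read either hub as $*$. This gives an assignment over $G^\circ$. It satisfies the clique conditions by (a), the clauses by (c), and the constraints $x\approx y$ by (d) and the claim.

Consider a constraint $b\Rightarrow\ell(x)$ with $f(b)=u_{\mathsf T}$. Move to the anchored atom listed in (e). The atoms $P_{\mathsf T}[b,x]$ and $P_{\mathsf F}[\bar b,x]$ show that $x$ is not mapped to a hub, and the same holds for $y$. By the claim, $x$ and $y$ have the same image. The atoms $P_{\ell'}[x,y]$ then force its label to be $\ell$.

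Thus we obtain a position. The positions obtained in this way form a $k$-strategy over $G^\circ$, since $\mathcal F_0$ allows all the required moves. If $\mathcal F$ consists of the restrictions of a homomorphism, these positions are restrictions of one assignment, which is then a solution.

**Proof of (2).** Fix a vertex $o$ of $G$. For a position $(X,f)$ of the $k$-strategy, define a map $f^+$ from the variables of the $q_\beta$, for $\beta\in X$, to $\widehat G$.

- Map $h_{\mathsf F}$ and $h_{\mathsf T}$ to $u_{\mathsf F}$ and $u_{\mathsf T}$.
- Map $(b,\bar b)$ to $(u_{\mathsf T},u_{\mathsf F})$ if $f(b)=1$, and to $(u_{\mathsf F},u_{\mathsf T})$ otherwise.
- Map a vertex variable $x$ to $f(x)$, or to $u_{\mathsf F}$ if $f(x)=*$.
- Map the variable $y$ of (e) to $f^+(x)$ if $f(b)=1$, and to $u_{\mathsf T}$ otherwise.
- For a gadget $\mathrm{Few}(Y)$, the set $f^+(Y)$ now contains fewer than $|Y|$ vertices of $G$. If it contains one, say $u$, then $n=w$, and we map $g_i$ to $u^i$. Otherwise we map $g_i$ to $o^i$.

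For $\beta\in X$, the image of every atom of $q_\beta$ is a clique. The anchored atoms and the label atoms therefore hold. The other atoms of (b) hold by definition, and those of (c) hold because $f$ satisfies the clauses.

It remains to check (e). If $f(b)=1$, then $x$ and $y$ are mapped to one vertex of $G$ with label $\ell$, and all atoms hold. If $f(b)=0$, then $b$ is mapped to $u_{\mathsf F}$, so the two atoms $P_{\mathsf T}[b,\cdot]$ hold. Likewise $\bar b$ is mapped to $u_{\mathsf T}$, so the two atoms $P_{\mathsf F}[\bar b,\cdot]$ hold. The atoms $P_{\ell'}[x,y]$ hold because $x$ and $y$ have different images. Hence $f^+$ is a homomorphism on $q_\beta$ for each $\beta\in X$.

If two positions $(X,f)$ and $(X',f')$ agree on their common variables, then so do $f^+$ and $f'^+$. Indeed, an auxiliary variable in both domains belongs to $q_\beta$ for a block $\beta\in X\cap X'$, and its value depends only on the values on $\beta$.

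It follows that $f^+$ preserves every atom of $q_\Phi$ within its domain: move to a block $\beta$ such that the atom is in $q_\beta$. Moreover, every $k$-union of $q_\Phi$ lies within the variables of at most $k$ of the $q_\beta$. So the restrictions of the maps $f^+$ to $k$-unions form a winning strategy, and $q_\Phi\to_k\mathcal D(\widehat G)$.

Since $\mathcal D(\widehat G)$ is nontrivial, this also shows that $q_\Phi$ is nontrivial. Now $\mathcal D(\widehat G)$ contains $P_\ell(u_{\mathsf F},u_{\mathsf T},u_{\mathsf F},\dots,u_{\mathsf F})$ for every $\ell$. In an atom of $q_\Phi$ whose first and third arguments coincide, all arguments coincide. A homomorphism from $\mathcal D(\widehat G)$ to $q_\Phi$ would therefore map $u_{\mathsf F}$ to a variable with a loop in every relation, which is impossible. ∎
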